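\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{example}{Example 1}

\newcommand{\game}{\mathcal{G}}

\title{Deceiving a Rational Opponent: Iterated Admissibility Terminates in Zero-Sum Reachability Games with One-Sided Private Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deceptive player must anticipate what her opponent will infer from her moves. Synthesis with dynamic hypergames takes this inference as an input, in the form of a finite inference graph. We derive it from the rationality of the players. We consider deterministic, turn-based, zero-sum games on finite graphs in which Player 1 (P1) has a reachability objective and one of finitely many private types, which fixes her actions and targets. Player 2 (P2) sees all moves, knows the list of types, and has no private information. The levels of mutual reasoning are the rounds of iterated elimination of weakly dominated pure strategies. We prove that in every such game the elimination stops after finitely many rounds, and leaves nonempty, regular and computable sets of strategies. It follows that what P2 infers after all levels of reasoning is described by a computable finite graph. Against such an opponent, deception gives no advantage for sure winning. It can give an advantage for almost-sure winning when he randomizes over his surviving actions, and whether it does is decidable. If P2 also has private actions, the elimination can continue forever.
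\end{abstract}

\section{Introduction}

In a reachability game on a finite graph, P1 (she) tries to bring a token to a target and P2 (he) tries to keep it away. Kulkarni and Fu \cite{KF} asked what P1 gains when some of her actions are private. Their model, the dynamic hypergame, is the product of the game with a finite \emph{inference graph} that records how P2 revises his view of her action set. They showed that deception does not enlarge her sure winning region but can enlarge her almost-sure winning region.

The inference graph is an input to that theory, and it reacts only to the actions that P1 uses. An opponent who suspects deception can infer more. If P1 makes a move that would be foolish for the owner of a certain private action, he may conclude that she lacks it. She can foresee and exploit this conclusion, he can foresee that, and so on. We ask: \emph{does this regress end, and does it end in an inference that a finite graph can describe?}

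We model the regress by \emph{iterated admissibility}, the repeated elimination of weakly dominated strategies. It is a standard account of cautious players who reason about one another \cite{BFK}, and it needs no prior on P1's action set. We change one premise of \cite{KF}: our P2 knows the finite list of action sets that P1 might have. We call its entries \emph{types}, and allow a type to have its own targets as well. For pure strategies in deterministic, turn-based, zero-sum reachability games on finite graphs, we prove the following.

\begin{enumerate}
\item If only P1 has a private type, iterated admissibility terminates after finitely many rounds. The surviving sets of strategies are nonempty, regular and computable (Theorem~\ref{thm:main}).
\item In these games, rational inference is given by a computable finite graph. Sure deception is impossible, and almost-sure deception against a P2 who randomizes over his surviving actions is decidable (Theorem~\ref{thm:synthesis}).
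\item If both players have private actions, termination can fail (Theorem~\ref{thm:two}).
\end{enumerate}

With perfect information, two surviving strategies can be spliced at a common history, and a round of elimination is described by labelling the states of a fixed finite graph \cite{Ber,BRS}. With private types this fails already in the second round. Whether an action is rational can depend on what the player would have done in a branch that was never entered. Each level is still regular, but its automaton is built from the previous one, and there is no evident finite quantity that decreases. Our proof isolates a region of the game tree in which elimination would have to continue forever. It then constructs strategies in that region which can replace other surviving strategies, and uses them to show that the region stabilizes.

\subsection{Related Work}

Hypergames of arbitrary level are defined in \cite{WHF}. Deceptive synthesis has been developed for temporal objectives \cite{LMKF}, concurrent stochastic games \cite{SHF} and hidden sensors \cite{UHKF}, in each case for a prescribed model of P2's perception. Asta and Avni \cite{AA} study winning against an opponent whose available edges depend on an unknown color.

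Berwanger \cite{Ber} introduced iterated admissibility for infinite games with perfect information and proved termination for $\omega$-regular objectives. We take from him the use of tree automata to represent a level. Brenguier, Raskin and Sassolas \cite{BRS} determined the complexity of that case, and named incomplete information among the settings that remained to be studied. Brenguier, Pauly, Raskin and Sankur \cite{BPRS} studied admissibility with imperfect information. They showed that the existence of admissible strategies is guaranteed only for closed objectives. P2's objective is closed here, but P1's is not, so even the nonemptiness of her levels needs a proof. Chains of dominance without an upper bound are studied in \cite{BJPRV}. Ewerhart \cite{Ewe} and Apt and Simon \cite{AS} analyze iterated weak dominance in finite and in well-founded games with perfect information. We know of no earlier termination theorem for iterated admissibility in games of infinite duration with private types.

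\paragraph{Structure of this paper.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} give the model and the main theorem. Section~\ref{sec:levels} studies a single level, and Section~\ref{sec:collapse} proves termination. Section~\ref{sec:synthesis} applies it to deception. Section~\ref{sec:two} treats private actions on both sides, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Reachability Game with Types]\label{def:game}
A game is a tuple
\[
\game=\langle S,A_1\cup A_2,T,s_0,(X_\theta,F_\theta)_{\theta\in\Theta}\rangle,
\]
where
\begin{itemize}
\item $S$ is a finite set of states, each owned by P1 or P2, and $s_0$ is the initial state;
\item $A_1$ and $A_2$ are finite action sets, and $T$ is a partial deterministic transition function that enables at least one action at every state;
\item $\Theta$ is a finite nonempty set of types, and type $\theta$ has actions $X_\theta\subseteq A_1$ and targets $F_\theta\subseteq S$.
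\end{itemize}
Each type has an enabled action at every P1 state that she can reach. P1 of type $\theta$ wins a play if it visits $F_\theta$. Otherwise P2 wins it.
\end{definition}

Action deception is the case in which all $F_\theta$ are equal. Co-safe temporal objectives reduce to Definition~\ref{def:game} by the usual product with automata. We assume that at most two actions are enabled at a state. A larger choice can be split into consecutive binary choices of the same player, where a type may enter a part if she owns an action in it. This changes neither the strategies nor their outcomes.

Finite histories are the \emph{nodes} of the game tree. The \emph{agents} are the types and P2. A \emph{strategy} of an agent is a prefix-closed set $x$ of nodes that contains the root, one permitted child of each of the agent's nodes in $x$, and all children of each opposing node in $x$. It \emph{reaches} $h$ if $h\in x$, and \emph{avoids} $h$ otherwise.

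A \emph{piece at $h$} is a strategy in the subtree rooted at $h$. If $x$ reaches $h$, then $x_h$ is its piece there. If $y$ is another piece of the same agent at $h$, then $x[y]$ is the result of replacing $x_h$ by $y$. At an opposing node with two children, a piece is a pair of pieces. We call the pieces of type $\theta$ \emph{$\theta$-rows}, and the pieces of P2 \emph{columns}. A row and a column at $h$ determine a play through $h$. The winner's piece \emph{beats} the other one.

We use the following theorems of Rabin \cite{Rab,Tho} about monadic second-order logic (MSO) on the labelled unfolding of a finite graph. The theory is decidable. A definable family of sets of nodes is recognized by a computable nondeterministic parity tree automaton; we call such a family \emph{regular}. If nonempty, it has a computable finite-state member. A definable set of nodes is a computable regular language.

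\begin{example}[Part A]
In each round P2 either \emph{closes} or \emph{waits}. If he closes, P1 reaches the target if she plays the private action $p$, and falls into a losing sink otherwise. If he waits, she either moves on to the next round or \emph{attacks}. He answers an attack with $b_1$ or $b_2$. After $b_i$ she reaches the target if she plays the private action $q_i$, and falls into the sink otherwise. There are three types, with private actions
\[
\alpha:\{q_1\},\qquad \beta:\{q_2\},\qquad \gamma:\{p,q_1\}.
\]
If P2 knew her type he would win. Against $\gamma$, he would wait forever and answer with $b_2$.
\end{example}

\section{Games with One-sided Incomplete Information and Rational Players}\label{sec:problem}

\begin{assumption}[Information Structure]\label{ass:info}
The tuple $\game$ is common knowledge and all moves are observed. P1 knows her type and P2 does not. P2 has no private information.
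\end{assumption}

\begin{definition}[Levels of Rationality]\label{def:levels}
Let $\Sigma_0$ be the set of all strategies of all agents. Given $\Sigma_k$, put
\[
\Sigma_k(h)=\{x_h : x\in\Sigma_k\text{ reaches }h\}.
\]
For pieces $x,y$ of one agent at $h$, write $x\le_k y$ if $y$ beats every member of $\Sigma_k(h)$ that $x$ beats. Write $x\equiv_k y$ if also $y\le_k x$. The piece $x$ is \emph{$k$-maximal} if $x\le_k y$ implies $x\equiv_k y$ for every piece $y$ of that agent at $h$. Let $\Sigma_{k+1}$ consist of the $k$-maximal members of $\Sigma_k$, and let $\Sigma_\infty=\bigcap_k\Sigma_k$.
\end{definition}

Thus P2 discards a strategy when another does at least as well against every remaining strategy of every type, and better against one. The usual definition allows only members of $\Sigma_k$ as dominating strategies. Proposition~\ref{prop:dom} shows that it gives the same sequence.

\begin{definition}[Rational Inference]
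For a history $h$, let $I(h)$ be the set of types that have a strategy in $\Sigma_\infty$ reaching $h$. For a P2 node $h$, let $M(h)$ be the set of actions $b$ such that some P2 strategy in $\Sigma_\infty$ reaches $hb$.
\end{definition}

The maps $I$ and $M$ take the places of the inference mechanism and the perceptually permissive actions of \cite{KF}.

\begin{example}[Part B]
At level 1, P1 plays a private action whenever she can, and $\alpha$ and $\beta$ attack in some round. All P2 strategies survive this level.

Level 2 removes the strategies that wait in some round, would answer an attack in that round with $b_1$, and close in the next. From that round on, such a strategy never beats $\gamma$ and may lose to $\alpha$, so closing at once dominates it. Nothing else is removed. Wherever another strategy waits, it beats some $\gamma$-row, which closing does not. Closing beats both $\alpha$ and $\beta$ surely, which no waiting strategy does. The two answers to an attack are incomparable. The remaining rows of each type stay pairwise incomparable, so $\Sigma_\infty=\Sigma_2$.

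Both ``always wait, with answer $b_1$'' and ``wait once, with answer $b_2$, then close'' survive. Switching from the first to the second after one round gives an eliminated strategy.
\end{example}

\begin{problem}
Determine whether the sequence $(\Sigma_k)$ becomes constant, and compute $\Sigma_\infty$, $I$ and $M$.
\end{problem}

\begin{theorem}[Termination]\label{thm:main}
For every game as in Definition~\ref{def:game}, under Assumption~\ref{ass:info}, there is a finite $k$ with $\Sigma_\infty=\Sigma_k$. Each agent's set of strategies in $\Sigma_\infty$ is nonempty and regular. The least such $k$, and tree automata for these sets, can be computed from $\game$.
\end{theorem}

\section{Structure of a Level}\label{sec:levels}

\subsection{Regularity and Locality}

\begin{lemma}\label{lem:reg}
For each $k$, every agent's part of $\Sigma_k$ is effectively MSO-definable. There is a number $d_k$ such that, at each node, the pieces of an agent fall into at most $d_k$ classes, and replacing a piece by one of the same class preserves membership in $\Sigma_k$. As $h$ varies, the structures $(\Sigma_k(h),\text{beats})$ fall into finitely many isomorphism classes.
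\end{lemma}

\begin{proof}
Being a strategy and beating a strategy are MSO properties, so definability follows by induction. Fix an automaton for each agent. The class of a piece is the set of automaton states from which it is accepted. The set $\Sigma_k(h)$ is a union of classes. The subgame at $h$ depends only on the current state and on which sets $F_\theta$ have been visited.
\end{proof}

Call a piece \emph{$k$-sound} if it is $j$-maximal for all $j<k$. Then $\Sigma_k$ is the set of $k$-sound strategies. Two immediate facts will be used without comment. First, $x\le_j y$ implies $x\le_k y$ for $k\ge j$. Second, a member of $\Sigma_k(g)$ \emph{extends} to a member of $\Sigma_k(h)$ for every ancestor $h$ of $g$, and extending a row and a column does not change which one wins.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] If $x\le_k y$ and both reach $g$, then $x_g\le_k y_g$.
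\item[(b)] Members of $\Sigma_k(h)$ are $k$-sound. So is a pair of $k$-sound pieces at an opposing node.
\item[(c)] Let $x$ be a $k$-maximal strategy reaching $h$, and $y$ a $k$-maximal piece at $h$. If $x[y]\le_k w$ and $w$ reaches $h$, then $x[y]\equiv_k w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), extend the opposing pieces at $g$. For (b), a strict improvement of a piece strictly improves the whole strategy, and by (a) an improvement of a pair improves both components. For (c), part (a) gives $y\equiv_k w_h$, which handles the opponents that reach $h$. Against the others, $x[y]$ behaves as $x$ and $w$ behaves as $w[x_h]$. Hence $x\le_k w[x_h]$, and these two are equivalent because $x$ is $k$-maximal.
\end{proof}

\subsection{Existence of Admissible Strategies}

A \emph{branch} of a path is a node off the path whose sibling is on it. A node $a$ reached by $x\in\Sigma_k$ is \emph{$k$-free for $x$} if $x[y]\in\Sigma_k$ for every $y\in\Sigma_k(a)$ of the same agent. The next lemma is what remains of splicing.

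\begin{lemma}\label{lem:free}
For each $k$ there is $B_k$ with the following property. For every $x\in\Sigma_k$ and every path from the root contained in $x$, at most $B_k$ of the branches that $x$ reaches are not $k$-free for $x$.
\end{lemma}

\begin{proof}
It suffices to treat finite paths. Take $B_0=0$. Let $x\in\Sigma_{k+1}$, and call a branch \emph{critical} if it is $k$-free but not $(k+1)$-free for $x$. For a critical branch $a$, choose $y\in\Sigma_{k+1}(a)$ and a strategy $w_a$ strictly above $x[y]$ in $\le_k$. By Lemma~\ref{lem:local}(c), $w_a$ avoids $a$. So it leaves the path at a branch $e_a$ whose parent is above that of $a$.

We have $y\not\equiv_k x_a$, since $x$ is $k$-maximal. As $y$ is $k$-maximal, $y\not\le_k x_a$. Therefore $w_a\not\le_k x$, and so $x\not\le_k w_a$. Choose $u_a\in\Sigma_k$ that loses to $x$ and beats $w_a$. Every member of $\Sigma_k$ with these two properties reaches $a$, because otherwise it would also lose to $x[y]$.

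Let $a'\ne a$ be critical, with $u_{a'}$ of the same agent as $u_a$ and with the parent of $e_a$ above $a'$. Replace the piece of $u_{a'}$ at $e_a$ by that of $u_a$. The result loses to $x$, beats $w_a$ and avoids $a$, so it is not in $\Sigma_k$. Hence $e_a$ is not $k$-free for $u_{a'}$, and the two pieces at $e_a$ lie in different classes of Lemma~\ref{lem:reg}.

Fix the agent of $u_a$, and let $a'$ be the deepest critical branch with that agent. For the other such branches, $e_a$ takes at most $B_k$ values, each at most $d_k$ times. So $B_{k+1}=B_k+|\Theta|(1+B_kd_k)$ works.
\end{proof}

We apply the lemma to pieces by first extending them to the root.

\begin{proposition}\label{prop:dom}
For every strategy $x$ and every $k$ there is $y\in\Sigma_{k+1}$ with $x\le_k y$.
\end{proposition}

\begin{proof}
It suffices to show, for each $k$, that there is a $k$-maximal strategy above any given one. Applying this at levels $k,k-1,\dots,0$ in turn then gives a $(k+1)$-sound strategy above $x$.

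The strategies of an agent form a compact metrizable space. The P2 strategies that beat a given row form a closed set. So chains of P2 strategies have upper bounds, and Zorn's lemma applies (compare \cite{BPRS}).

Fix a type $\theta$. Call $h$ \emph{won} if some $\theta$-row at $h$ beats all columns of $\Sigma_k(h)$, and fix such a row at every minimal won node. A strategy is \emph{normal} if it uses these rows at the minimal won nodes it reaches. Normal strategies form a closed set, and every strategy is below a normal one. It remains to bound chains of normal strategies.

The columns beaten by a row form an open set. By the Lindel\"of property, it is enough to bound a sequence $z_1\le_k z_2\le_k\cdots$, which we may assume converges to a normal $z$. Suppose that $x\in\Sigma_k$ loses to $z_{n_0}$ but beats $z$. The play $\pi$ of $x$ and $z$ contains no won node. For $n\ge n_0$, the play of $x$ and $z_n$ leaves $\pi$ by a P1 move to a branch $a_n$, and the depth of $a_n$ tends to infinity. The node $a_n$ is not won, since its parent is not. So some $y_n\in\Sigma_k(a_n)$ beats $z_n$ there. By Lemma~\ref{lem:free}, some $a_n\ne a_{n_0}$ with $n>n_0$ is $k$-free for $x$. Then $x[y_n]\in\Sigma_k$ loses to $z_{n_0}$ and beats $z_n$, a contradiction.
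\end{proof}

\subsection{Replacing One Piece by Another}

Let $m\ge k$, and consider pieces at a node $h$. Write $z\to^m_k z'$ if $u[z']\in\Sigma_k$ for every $u\in\Sigma_m$ with $u_h=z$.

\begin{definition}[Answering and Covering]
A piece $y$ \emph{$(m,k)$-answers} an opposing piece $z$ if it beats some $z'$ with $z\to^m_k z'$. It \emph{$(m,k)$-covers} a piece $x\in\Sigma_{m+1}(h)$ of its own agent if it $(m,k)$-answers every member of $\Sigma_m(h)$ that $x$ beats, and at least one member of $\Sigma_m(h)$ that beats $x$.
\end{definition}

A piece answers every piece that it beats. Both notions are preserved when $k$ is lowered.

\begin{lemma}\label{lem:step}
Suppose that $y$ $(m,k)$-covers $x$ at $h$.
\begin{enumerate}
\item[(a)] There is $y'\in\Sigma_{k+1}(h)$ with $y\le_k y'$.
\item[(b)] If $y$ is $(k+1)$-sound, then $x\to^{m+1}_{k+1}y$. In particular, $y\in\Sigma_{k+1}(h)$.
\end{enumerate}
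\end{lemma}

\begin{proof}
Let $c\in\Sigma_{m+1}$ with $c_h=x$. We claim that $c[y]\not\le_k w$ for every $w$ that avoids $h$.

If $c\not\le_m w$, choose $u\in\Sigma_m$ that loses to $c$ and beats $w$. If $u$ avoids $h$, it also loses to $c[y]$ and the claim holds. Otherwise $y$ answers $u_h$. If instead $c\le_m w$, then $c\equiv_m w$. In this case choose $u\in\Sigma_m$ such that $u_h$ beats $x$ and is answered by $y$. Again $u$ beats $w$.

In the cases that remain, $y$ beats some $z'$ with $u[z']\in\Sigma_k$. This strategy loses to $c[y]$, and it still beats $w$ because $w$ avoids $h$. This proves the claim.

Part (a) follows from Proposition~\ref{prop:dom} and Lemma~\ref{lem:local}(a). For (b), let $c[y]\le_j w$ with $j\le k$. By the claim $w$ reaches $h$, so $c[y]\equiv_j w$ by Lemma~\ref{lem:local}(c).
\end{proof}

\section{Termination of the Hierarchy}\label{sec:collapse}

We define when a node is settled, and show that a node whose children are settled is settled. An unsettled root would therefore give an infinite subtree of unsettled nodes. Sections~\ref{sec:region}--\ref{sec:end} rule this out.

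\subsection{Settled Nodes}

A \emph{simulation} on $\Sigma_t(h)$ is a relation $\sqsubseteq$ between members of the same agent with this property: if $x\sqsubseteq y$ and $x$ beats $z\in\Sigma_t(h)$, then $y$ beats some $z'\sqsupseteq z$.

\begin{definition}[Settled Node]
A node $h$ is \emph{settled at level $t$} if
\begin{enumerate}
\item[(i)] for all $x\in\Sigma_t(h)$ and $k\ge t$, there is $x'\in\Sigma_k(h)$ with $x'\equiv_t x$; and
\item[(ii)] some simulation on $\Sigma_t(h)$ is a preorder with finitely many equivalence classes.
\end{enumerate}
It is \emph{settled} if this holds for some $t$.
\end{definition}

At a settled node we use the largest simulation. It is a preorder with finitely many classes and contains $\equiv_t$. A node settled at one level is settled at every later level.

\begin{lemma}\label{lem:exchange}
Let $h$ be settled at level $t$. If $c\in\Sigma_{k+t}$ reaches $h$ and $c_h\sqsubseteq y$, then $c[y']\in\Sigma_k$ for some $y'\in\Sigma_t(h)$ with $y'\equiv_t y$.
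\end{lemma}

\begin{proof}
Fix $N>k+t$. By (i) it suffices to prove the following for $j\le k$: if $x\sqsubseteq y$, $y\in\Sigma_N(h)$ and $y\not\equiv_t x$, then $x\to^{j+t}_j y$. This is trivial for $j=0$.

For the step, put $m=j+t$ and assume $x\in\Sigma_{m+1}(h)$. If $x$ beats $z\in\Sigma_m(h)$, then $y$ beats some $z'\sqsupseteq z$, which by (i) can be taken in $\Sigma_N(h)$. Either $z'\equiv_t z$, and $y$ beats $z$, or $z\to^m_j z'$ by induction. Moreover $y$ is $t$-maximal, so it beats a member of $\Sigma_t(h)$ that beats $x$. By (i) this member can be taken in $\Sigma_m(h)$. Thus $y$ $(m,j)$-covers $x$, and Lemma~\ref{lem:step}(b) applies.
\end{proof}

\begin{lemma}\label{lem:parent}
If all children of $h$ are settled, so is $h$.
\end{lemma}

\begin{proof}
The case of one child is immediate. Let the children $a,b$ be settled at level $t$. A piece of the owner of $h$ is a piece at $a$ or at $b$. A piece of the other player is a pair. Choose $t'\ge t$ such that every pair of simulation classes occurring in $\Sigma_{t'}(h)$ occurs in every $\Sigma_k(h)$.

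Let $(x_a,x_b)\in\Sigma_{t'}(h)$, $x_a\sqsubseteq y_a$, $x_b\sqsubseteq y_b$ and $k\ge t'$. Take a strategy in $\Sigma_{k+2t}$ with the same pair of classes as $(x_a,x_b)$, and apply Lemma~\ref{lem:exchange} at $a$ and then at $b$. This gives a pair in $\Sigma_k(h)$ whose components are $\equiv_t$ to $y_a$ and $y_b$.

Taking $y=x$ proves (i) for pairs. The owner's pieces inherit (i) from the children. Order pairs componentwise, and order the owner's pieces within each child. For pairs, the simulation property follows from that of the children and (i). For the owner's pieces it follows from the previous paragraph with $k=t'$.
\end{proof}

\subsection{A Homogeneous Region}\label{sec:region}

For the rest of Section~\ref{sec:collapse}, suppose that the root is not settled. Let $Z_0$ be the set of nodes with no settled prefix. By Lemma~\ref{lem:parent}, every node of $Z_0$ has a child in $Z_0$.

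For a column $x$ at $h$, let $C_k(x)$ be the set of types of the rows in $\Sigma_k(h)$ that $x$ beats. For $h\in Z_0$, define:
\begin{itemize}
\item $K_k(h)$, the types that have a row in $\Sigma_k(h)$;
\item $V_k(h)$, the types that have two rows in $\Sigma_k(h)$ which are not $\equiv_k$;
\item $R_k(h)$, the family of subsets of the sets $C_k(x)$, for columns $x\in\Sigma_k(h)$;
\item $P^\theta_k(h)$, the same family for the columns that lose to some $\theta$-row of $\Sigma_k(h)$;
\item $U_k(h)$, the types $\theta$ for which some P1 node at or below $h$ has two children $a,b$, with $b\in Z_0$, such that a $\theta$-row of $\Sigma_k(a)$ beats a column of $\Sigma_k(a)$.
\end{itemize}
These finite sets can only shrink when $k$ grows or $h$ moves down the tree. Choose $r\in Z_0$ and $t\ge1$ that minimize their total size. Let $Z$ consist of the nodes of $Z_0$ at or below $r$. The sets then have fixed values $K,V,R,P^\theta,U$ for all $h\in Z$ and $k\ge t$. We have $R\ne\emptyset$, since otherwise $\Sigma_t(r)$ has no columns and $r$ is settled.

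Any larger value of $t$ has the same property. We will enlarge $t$ three times. All definitions and lemmas are then understood for the new value.

Types in $V$ are \emph{active}, and those in $K\setminus V$ are \emph{passive}. Put $U^+=U\cap V$. An \emph{exit} is a node outside $Z$ whose parent is in $Z$. It is a \emph{P1-exit} or a \emph{P2-exit} according to the owner of its parent. Every exit is settled and has a sibling in $Z$.

\emph{Patchworks} are defined inductively. At a node $h$ of $Z$ or an exit, every member of $\Sigma_t(h)$ is a patchwork. A piece at $h\in Z$ is a patchwork if its pieces at the children it reaches are patchworks. So every play of a patchwork arrives at a node $g$ where its piece belongs to $\Sigma_t(g)$.

\begin{lemma}\label{lem:basic}
Let $h\in Z$ and $m\ge t$.
\begin{enumerate}
\item[(a)] Let $\theta$ be active. Every $\theta$-row at $h$ loses to a column of $\Sigma_m(h)$ that some $\theta$-row of $\Sigma_m(h)$ beats. Every $\theta$-row of $\Sigma_{m+1}(h)$ beats a column of $\Sigma_m(h)$. Every play through $h$ that $\theta$ wins passes through an exit.
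\item[(b)] Let $\theta$ be passive. A patchwork column at $h$ beats all or none of the $\theta$-rows of $\Sigma_t(h)$. At a P1-exit $a$, a $\theta$-row of $\Sigma_t(a)$ beats all or none of the columns of $\Sigma_t(a)$.
\item[(c)] A patchwork $\theta$-row at $h$ beats every column $x\in\Sigma_t(h)$ with $\theta\notin C_t(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\Sigma_{m+1}(h)$ contains two $m$-maximal $\theta$-rows that are not $\equiv_m$. No row is above both, and no $m$-maximal row is below both. This gives the first two assertions. Once $F_\theta$ has been visited, all $\theta$-rows are equivalent, so the current node is outside $Z$.

(b) If $P^\theta=\emptyset$, then $\theta$ never wins at level $t$ below $r$. If $\{\theta\}\notin R$, she never loses. Both assertions are clear in these cases.

Otherwise, we claim that at each P1 node of $Z$ all $\theta$-rows of level $t$ make the same move. If not, then $\theta\in U$, since these rows are equivalent and beat some column. As $U$ is constant on $Z$, there is a path in $Z$ with more than $B_t$ branches at P1 nodes where a $\theta$-row of level $t$ beats a column of level $t$. At the end of the path, take a column of level $t$ that beats a $\theta$-row of level $t$. Extend it to $r$, and use Lemma~\ref{lem:free} to insert the losing column at a $t$-free one of these branches. The result is in $\Sigma_t(r)$ and separates two $\theta$-rows of $\Sigma_t(r)$. This contradicts passivity.

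The common move stays in $Z$, so $\theta$ has no rows of level $t$ at P1-exits. Against a patchwork column, any two $\theta$-rows of $\Sigma_t(h)$ arrive at the same node $g$ where its piece is in $\Sigma_t(g)$. They obtain the same result there, by passivity.

(c) The play against $x$ is also the play of a $\theta$-row of $\Sigma_t(h)$ against $x$.
\end{proof}

\subsection{Top Rows}

We now construct rows that can replace every row of their type. Write $\bar\Sigma_k=\Sigma_{\max(k,t)}$, and put $D_{-1}(y)=\Theta$ for every column $y$.

\begin{definition}[Strong and Top Rows]
Let $h\in Z$ and $k\ge0$. A row of active type $\theta$ at $h$ is \emph{$k$-strong} if it is a patchwork and, for each $C\in P^\theta$, it beats a column $y\in\bar\Sigma_k(h)$ with $C\subseteq D_{k-1}(y)$. A row is \emph{$k$-top} if it belongs to $\bar\Sigma_k(h)$ and is passive or $k$-strong. For a column $y$ at $h$, $D_k(y)$ is the set of types of the $k$-top rows that $y$ beats.
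\end{definition}

By induction on $k$, these notions become more demanding as $k$ grows, and they are \emph{inherited upwards} in $Z$. That is, a patchwork with a $k$-strong piece is $k$-strong, a $k$-top row extends to a $k$-top row, and $D_k(y_g)\subseteq D_k(y)$ whenever $y$ reaches $g\in Z$.

\begin{lemma}\label{lem:answer}
Let $h\in Z$, $k\ge0$ and $m\ge k+t$.
\begin{enumerate}
\item[(a)] A patchwork column $y$ $(m,k)$-answers every row of $\Sigma_m(h)$ whose type is in $D_k(y)$.
\item[(b)] Let $z$ be a patchwork $\theta$-row, and let $x\in\Sigma_m(h)$ lose to some $\theta$-row of $\Sigma_m(h)$. If $z$ beats a column $y\in\bar\Sigma_k(h)$ with $C_t(x)\subseteq D_{k-1}(y)$, then $z$ $(m,k)$-answers $x$.
\item[(c)] A $k$-strong row $(m,k)$-covers every row of its type in $\Sigma_{m+1}(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For each $k$, (c) follows from (b) and Lemma~\ref{lem:basic}(a), because $C_t(x)\in P^\theta$ for the columns $x$ in (b). For $k=0$, (a) and (b) hold because $\to^m_0$ relates any two pieces of an agent. Let $k\ge1$.

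In (a), passive types are handled by Lemma~\ref{lem:basic}(b). For an active type, $y$ beats a $k$-top row $z$. This row is $(k-1)$-strong and $k$-sound. By (c) for $k-1$ and Lemma~\ref{lem:step}(b), $z_0\to^m_k z$ for every $z_0\in\Sigma_m(h)$ of that type.

In (b), if $\theta\notin C_t(x)$, then $z$ beats $x$ by Lemma~\ref{lem:basic}(c). Otherwise, by (a) for $k-1$, the column $y$ $(m-1,k-1)$-answers all rows of $\Sigma_{m-1}(h)$ that $x$ beats, and also the $\theta$-row that beats $x$. So $x\to^m_k y$ by Lemma~\ref{lem:step}(b).
\end{proof}

\begin{lemma}\label{lem:top}
Let $h\in Z$, $j\ge0$ and $N\ge\max(j,t)$. There is $g\in Z$ at or below $h$ such that every column $x\in\Sigma_N(g)$ extends to a column $y\in\Sigma_N(h)$ which satisfies $D_j(y)\supseteq C_N(x)\cup U^+$ and loses to a row of $\Sigma_N(h)$ of each type in $U^+$.
\end{lemma}

Choosing $x$ from the definitions of $R$ and $P^\theta$ gives the following consequence.
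\begin{itemize}
\item[$(\dagger_j)$] For each $C\in R$ there is such a column $y$ with $C\subseteq D_j(y)$. If $C\in P^\theta$, it can be chosen to lose to a $\theta$-row of $\Sigma_N(h)$.
\end{itemize}
In particular, every active type has a $j$-top row at every node of $Z$.

\begin{proof}
We use induction on $j$. From $(\dagger_{j-1})$ we need only the inclusion $C\subseteq D_{j-1}(y)$ and the loss to a $\theta$-row. These are available for $j=0$ as well.

Build a finite path in $Z$ from $h$ that has more than $(|R|+1)B_N+1$ branches of each of the following kinds, using distinct branches for distinct kinds.
\begin{itemize}
\item Kind $\theta$, for $\theta\in U^+$: a branch $a$ at a P1 node, with a $\theta$-row $z_a\in\Sigma_N(a)$ that beats a column $u_a\in\Sigma_N(a)$.
\item Kind $(\theta,C)$, for $\theta\in V\setminus U$ and $C\in P^\theta$: a branch $a$ at a P2 node, with a $\theta$-row $z_a\in\Sigma_N(a)$ that beats the piece at $a$ of a column $y'\in\Sigma_N(h)$ satisfying $C\subseteq D_{j-1}(y')$.
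\end{itemize}
A branch of the first kind can always be added, because $U$ is constant on $Z$. For the second kind, apply $(\dagger_{j-1})$ at the current end of the path. The play won by $\theta$ passes through an exit $a$, which is a P2-exit since $\theta\notin U$. Continue the path to the sibling of $a$, and extend the column to $h$.

Let $g$ be the end of the path. Given $x\in\Sigma_N(g)$, extend it to $y\in\Sigma_N(h)$. We will change $y$ only at branches, so its piece at $g$ remains $x$. The passive types of $C_N(x)$ are already in $D_j(y)$.

Let $\theta\in C_N(x)$ be active and outside $U$. Take a $\theta$-row of $\Sigma_N(h)$ that reaches $g$ and loses to $x$ there. For each $C\in P^\theta$ in turn, insert $z_a$ at a branch of kind $(\theta,C)$ that is $N$-free for the current row. Lemma~\ref{lem:free} provides one. The resulting row is $j$-top and still loses to $y$.

Now let $\theta\in U^+$. For each $C\in R$, fix $y_C\in\Sigma_N(h)$ that reaches $g$ and whose piece there has $C\subseteq D_{j-1}$. Choose a branch $a$ of kind $\theta$ that is $N$-free for all $y_C$ and for the current $y$. Extend $z_a$ to $z\in\Sigma_N(h)$. This row beats every $y_C[u_a]$, so it is $j$-top. By Lemma~\ref{lem:basic}(a) at the parent of $a$, some column of $\Sigma_N(a)$ beats $z_a$. Insert it into $y$, so that $\theta\in D_j(y)$. Finally insert $u_{a'}$ at another $N$-free branch $a'$ of kind $\theta$, so that $y$ also loses to a $\theta$-row.
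\end{proof}

The last paragraph uses that P2 is a single agent: the same piece $u_a$ can be inserted into every $y_C$.

\begin{lemma}\label{lem:fork}
Let $g\in Z$ have two children $a,b$ with $b\in Z$, and let $k\ge t$.
\begin{enumerate}
\item[(a)] Suppose P2 owns $g$. If $z\in\Sigma_k(a)$ is an active row and $z'$ is a $k$-top row of the same type at $b$, then $(z,z')$ is $k$-top. Every row of $\Sigma_k(a)$ is $\le_k$ a row of $\Sigma_{k+1}(a)$.
\item[(b)] Suppose P1 owns $g$ and $U^+\ne\emptyset$. Every column of $\Sigma_k(a)$ is $\le_k$ a column of $\Sigma_{k+1}(a)$.
\item[(c)] Suppose P1 owns $g$ and $\theta\in U^+$. Let $z$ be a $\theta$-row at $g$ that moves to $a$ and beats a column of $\Sigma_k(g)$. Then $z\not\le_k z'$ for every $\theta$-row $z'$ that moves to $b$. If $z\in\Sigma_k(g)$, then $z$ is $k$-top and $z_a$ is $\le_k$ a row of $\Sigma_{k+1}(a)$.
\end{enumerate}
\end{lemma}

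\begin{proof}
(a) The pair $(z,z')$ is $k$-strong and $k$-sound. By Lemma~\ref{lem:answer}(c), it $(k+t,k)$-covers any row of its type in $\Sigma_{k+t+1}(g)$. Lemma~\ref{lem:step}(b), used with $k-1$, puts it in $\Sigma_k(g)$. Lemma~\ref{lem:step}(a) then gives the second assertion for active types. The rows of a passive type are all equivalent, and some exist at every level.

For (b) and (c), let $N>k+t$. At a node $h\in Z$, call a column $y\in\Sigma_N(h)$ \emph{$(k,N)$-saturated} if $U^+\subseteq D_k(y)$ and $y$ loses to a row of $\Sigma_N(h)$ with type in $U^+$. Lemma~\ref{lem:top} supplies such columns, and saturation is inherited upwards. We claim:
\begin{itemize}
\item[$(*)$] If $x\in\Sigma_k(a)$ is a column and $y$ is $(k,N)$-saturated at $b$, then $(x,y)\in\Sigma_k(g)$, and $(x,y)$ is $\le_k$ a column of $\Sigma_{k+1}(g)$.
\end{itemize}
Extend $y$ to $(x',y)\in\Sigma_N(g)$. By Lemma~\ref{lem:step}, it suffices to show that $(x,y)$ $(N-1,k)$-covers $(x',y)$. Consider a row of $\Sigma_{N-1}(g)$ beaten by $(x',y)$.
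\begin{itemize}
\item If it moves to $b$, then $(x,y)$ beats it.
\item If it is passive, an equivalent row moves to $b$. So $(x,y)$ beats it by Lemma~\ref{lem:basic}(b).
\item If it is active and moves to $a$, its type is in $U^+$ by Lemma~\ref{lem:basic}(a). So $(x,y)$ answers it by Lemma~\ref{lem:answer}(a).
\end{itemize}
Lemma~\ref{lem:answer}(a) also shows that $(x,y)$ answers the row with type in $U^+$ that beats $y$. This proves $(*)$, and (b) follows.

For (c), let $z_a$ beat $x\in\Sigma_k(a)$. By $(*)$, the first assertion follows once we find a $(k,N)$-saturated column at $b$ that beats $z'_b$. Let $g'$ be the node given by Lemma~\ref{lem:top} for $b,k,N$.

If $z'$ reaches $g'$, it loses there to a column of $\Sigma_N(g')$, by Lemma~\ref{lem:basic}(a). That column has a saturated extension. Otherwise $z'$ leaves the path to $g'$ at a P1 node $g''\in Z$, moving to a child $a''$ whose sibling is in $Z$. It loses to some $x''\in\Sigma_N(a'')$. Take an $(N,N')$-saturated column $y''$ at the sibling, with $N'>N+t$. By $(*)$ at $g''$ and level $N$, we have $(x'',y'')\in\Sigma_N(g'')$. Extend this column to $b$.

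Finally let $z\in\Sigma_k(g)$. For each $C\in R$, $(\dagger_k)$ gives a saturated $y$ at $b$ with $C\subseteq D_k(y)$, and $z$ beats $(x,y)\in\Sigma_k(g)$. So $z$ is $k$-top. By Lemmas~\ref{lem:answer}(c) and~\ref{lem:step}(a), it is $\le_k$ a row of $\Sigma_{k+1}(g)$. By the first assertion, that row moves to $a$.
\end{proof}

\subsection{Uniform Stabilization of the Exits}

Each exit is settled at some level, but there may be infinitely many exits. We show that one level serves for all of them.

A piece at $h$ is \emph{$k$-inert} if, for each opposing agent, it beats all or none of that agent's members of $\Sigma_k(h)$. An inert piece stays inert at later levels, and an extension of a piece that is not inert is not inert. Inert members of $\Sigma_k(h)$ have no influence on how $\le_k$ orders $\Sigma_k(h)$.

\begin{lemma}\label{lem:p1exit}
After enlarging $t$, the following holds at every P1-exit $a$. Every active row of $\Sigma_t(a)$ beats a column of $\Sigma_t(a)$. For all $k\ge t$, every column and every active row of $\Sigma_t(a)$ is $\equiv_t$ to a member of $\Sigma_k(a)$. In particular, $\le_k$ and $\le_t$ agree on $\Sigma_t(a)$.
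\end{lemma}

\begin{proof}
For $k\ge t$, let $\mathcal M_k(a)$ be the win/lose matrix formed by all columns of $\Sigma_k(a)$ and its rows that are not $k$-inert, labelled by type. These rows have types in $U^+$, by Lemma~\ref{lem:basic}(b). The rows and columns that survive to level $k+1$ are maximal in this matrix.

Conversely, every maximal row or column has a surviving duplicate. This follows from Lemma~\ref{lem:fork}(b),(c), together with the fact that no active row beats all columns. If the matrix has no rows, all its columns are duplicates and the statement is trivial.

So, up to duplicates, $\mathcal M_{k+1}(a)$ is obtained from $\mathcal M_k(a)$ by a fixed rule: keep the maximal rows and columns, then discard the rows that have become inert. By Lemma~\ref{lem:reg}, only finitely many sequences of matrices arise, up to duplicates and isomorphism. Each eventually loses no further class of duplicates, because exits are settled. Let $t_0$ be a level from which none does.

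By Lemma~\ref{lem:basic}(a), every active row of $\Sigma_{t_0+1}(a)$ is a row of $\mathcal M_{t_0}(a)$. Replace $t$ by $t_0+1$.
\end{proof}

At an exit $e$ and for $k\ge t$, we now call every row of $\Sigma_k(e)$ $k$-top, and put $D_k=C_k$. By Lemmas~\ref{lem:fork}(a),(c) and~\ref{lem:p1exit}, such a row extends to a $k$-top row at the parent. So upward inheritance holds from exits too.

\begin{lemma}\label{lem:loss}
Let $e$ be in $Z$ or a P2-exit, and let $k\ge t$. If a column $w\in\Sigma_k(e)$ loses to a $\theta$-row of $\Sigma_t(e)$, then it loses to a $k$-top $\theta$-row at $e$.
\end{lemma}

\begin{proof}
This is clear for passive $\theta$. For active $\theta$, the play passes through an exit $a$. Apply Lemma~\ref{lem:fork}(a) or (c) at levels $t,\dots,k-1$. Since $w_a$ belongs to all these levels, we obtain a $\theta$-row of $\Sigma_k(a)$ that beats $w_a$. It extends to a $k$-top row at $e$.
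\end{proof}

Enlarge $t$ a second time, so that the following holds. If a set of types equals $C_s(x)$ for some $s\ge t$ and some column $x\in\Sigma_{s+1}(r)$ that is not $s$-inert, then it arises in this way for infinitely many $s$. The next lemma uses a column that survives one round as a template for later rounds.

\begin{lemma}\label{lem:rebuild}
Let $s,k\ge t$, and let $e\ne r$ be in $Z$ or a P2-exit. Let $x\in\Sigma_{s+1}(r)$ be a column that reaches $e$ and whose piece at the parent of $e$ is not $s$-inert. Let $v\in\Sigma_t(e)$ be a column with $D_k(v)\supseteq C_s(x_e)$. Then some column $y\in\Sigma_{k+1}(r)$ reaches $e$ and satisfies
\[
v\le_k y_e,\qquad D_k(y)\supseteq C_s(x),
\]
and $y_a\equiv_t x_a$ at every P1-exit $a$ that is a branch of the path from $r$ to $e$.
\end{lemma}

\begin{proof}
Form a patchwork $w$ from $x$ as follows. Put $v$ at $e$. At each branch $a\in Z$ of the path that $x$ reaches, put a column of $\bar\Sigma_k(a)$ with $D_k\supseteq C_s(x_a)$, given by $(\dagger_k)$. Keep the pieces at the branches that are P1-exits. Upward inheritance gives
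\[
D_k(w_g)\supseteq C_s(x_g)\qquad\text{for every node $g$ on the path.}
\]
At P1-exits this uses Lemma~\ref{lem:p1exit} for active types and Lemma~\ref{lem:basic}(b) for passive types.

By the choice of $t$, there are $m\ge k+t$ and $x'\in\Sigma_{m+1}(r)$, not $m$-inert, with $C_m(x')=C_s(x)$. This column loses to a row of $\Sigma_m(r)$ whose type is in $C_m(x')$. So $w$ $(m,k)$-covers $x'$, by Lemma~\ref{lem:answer}(a). Lemma~\ref{lem:step}(a) gives $y\in\Sigma_{k+1}(r)$ with $w\le_k y$. In particular $D_k(y)\supseteq D_k(w)$.

Suppose that $y$ leaves the path at a P2 node $g$, moving to $e''$ where the path moves to $e'$. The piece $x_g$ is $s$-maximal and not $s$-inert. Hence $y_g$ loses to a row of $\Sigma_s(g)$ of some type $\theta\in C_s(x_g)$; otherwise it would be strictly above $x_g$. By Lemma~\ref{lem:loss}, $y_{e''}$ loses to a $k$-top $\theta$-row $z''$. Also $w_{e'}$ beats a $k$-top $\theta$-row $z'$.

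If $\theta$ is active, the pair of $z'$ and $z''$ is in $\Sigma_k(g)$ by Lemma~\ref{lem:fork}(a), since $e'$ or $e''$ is in $Z$. If $\theta$ is passive, take any extension of $z''$ in $\Sigma_k(g)$; it loses to $w_g$ by Lemma~\ref{lem:basic}(b). Either way $w_g\not\le_k y_g$, contrary to Lemma~\ref{lem:local}(a).

So $y$ reaches $e$, and $v\le_k y_e$. At the P1-exits in question, $x_a\le_k y_a$. Lemma~\ref{lem:p1exit} and the $t$-maximality of $x_a$ give $x_a\equiv_t y_a$.
\end{proof}

\begin{lemma}\label{lem:p2exit}
After enlarging $t$ a third time, the following holds at every P2-exit $e$ for all $k\ge t$. The relations $\le_k$ and $\le_t$ agree on $\Sigma_t(e)$, and $C_k(x)=C_t(x)$ for every column $x\in\Sigma_t(e)$.
\end{lemma}

\begin{proof}
Let $\mathcal E(e)$ be the family of supersets of the sets $C_s(x)$, where $s\ge t$ and $x\in\Sigma_{s+1}(e)$ is a column that is not $s$-inert. Let $\mathcal M_k(e)$ be the matrix formed by all rows of $\Sigma_k(e)$ and its columns that are not $k$-inert.

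Surviving rows are maximal in this matrix, and every maximal row has a surviving duplicate by Lemma~\ref{lem:fork}(a). Surviving columns $v$ of the matrix are maximal and have $C_k(v)\in\mathcal E(e)$.

Conversely, let $v\in\Sigma_k(e)$ satisfy $C_k(v)\supseteq C_s(x)$, with $s,x$ as above. Extend $x$ to $r$. Lemma~\ref{lem:rebuild} gives $v'\in\Sigma_{k+1}(e)$ with $v\le_k v'$. If $v'$ were $k$-inert, then by Lemma~\ref{lem:loss} it would beat all rows of $\Sigma_t(e)$ with types in $C_s(x)$. It would then be strictly above $x$ at level $s$, which is impossible. So $v'$ is a column of the matrix.

Up to duplicates, $\mathcal M_{k+1}(e)$ is therefore obtained by a rule that depends only on $\mathcal E(e)$. Keep the maximal rows and the maximal columns with $C_k\in\mathcal E(e)$, then discard the columns that have become inert. There are finitely many possibilities for $\mathcal E(e)$ and $\mathcal M_t(e)$, and every exit is settled. So from some common level on, no class of duplicates is lost. Take this level as $t$.
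\end{proof}

\subsection{Stabilization of the Region}\label{sec:end}

The value of $t$ is now fixed. It remains to control the choices made inside $Z$.

\begin{lemma}\label{lem:persist}
Let $x\in\Sigma_{t+1}(r)$ be a column that is not $t$-inert, and let an active row $z\in\Sigma_t(r)$ beat it. Let $e$ be the first node after $r$ on their play that is an exit or at which the piece of $x$ is $t$-inert. For every $k\ge t$, some $y\in\Sigma_{k+1}(r)$ reaches $e$, has $D_k(y)\supseteq C_t(x)$, and agrees with $x$ up to $\equiv_t$ at $e$ and at all P1-exits that are branches of the path to $e$. In particular, $z$ beats $y$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:rebuild} with $s=t$. If $e$ is a P1-exit, apply it at the sibling of $e$, with $v$ given by $(\dagger_k)$.

Otherwise apply it at $e$ with $v=x_e$. Its hypothesis $D_k(v)\supseteq C_t(x_e)$ holds by Lemma~\ref{lem:p2exit} if $e$ is a P2-exit, and by inertness if $e\in Z$. We obtain $x_e\le_k y_e$. This implies $x_e\le_t y_e$, by Lemma~\ref{lem:p2exit} in the first case, and by inertness and Lemma~\ref{lem:loss} in the second. Since $x_e$ is $t$-maximal, $x_e\equiv_t y_e$.
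\end{proof}

\begin{lemma}\label{lem:rows}
If $z,z'\in\Sigma_{t+2}(r)$ are rows with $z\le_k z'$ for some $k\ge t$, then $z\equiv_t z'$.
\end{lemma}

\begin{proof}
We may assume that their type $\theta$ is active. Suppose that both reach a P1 node $g\in Z$ and move to different children. Each of $z_g,z'_g$ beats a column of $\Sigma_{t+1}(g)$, by Lemma~\ref{lem:basic}(a). So $\theta\in U^+$, and $z_g\not\equiv_{t+1}z'_g$ by Lemma~\ref{lem:fork}(c). Since $z_g$ is $(t+1)$-maximal, some $x\in\Sigma_{t+1}(r)$ reaches $g$, loses to $z$ and beats $z'$.

The piece $x_g$ is not $t$-inert, so the node $e$ of Lemma~\ref{lem:persist} is strictly below $g$. That lemma gives $y\in\Sigma_{k+1}(r)$ that reaches $g$ and loses to $z$. If $z'$ moves to an exit, then $y$ beats $z'$. If $z'$ moves into $Z$, then Lemma~\ref{lem:fork}(c) gives $z_g\not\le_k z'_g$. Both conclusions contradict $z\le_k z'$.

So $z$ and $z'$ make the same moves in $Z$. At every exit $e$ that they reach, $z_e\le_k z'_e$. Lemmas~\ref{lem:p1exit} and~\ref{lem:p2exit}, with $t$-maximality, give $z_e\equiv_t z'_e$. Their plays that stay in $Z$ coincide, so $z\equiv_t z'$.
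\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $r$ is settled.

\emph{A preorder on rows.} For a row $z\in\Sigma_{t+2}(r)$, let $P(z)$ be the family of subsets of the sets $C_t(x)$, where $x\in\Sigma_{t+1}(r)$ loses to $z$. For rows of one type, put $z_0\sqsubseteq z$ if $P(z_0)\subseteq P(z)$. This preorder has finitely many classes and contains $\equiv_t$. For $k\ge t+2$, every $k$-top row is greatest in its type. We claim:
\begin{itemize}
\item[$(\ddagger)$] Let $z_0\sqsubseteq z$, and let $z_0$ beat $x_0\in\Sigma_{t+1}(r)$. Then either $z$ beats $x_0$, or for every $k\ge t$ it beats some $y\in\Sigma_{k+1}(r)$ with $D_k(y)\supseteq C_t(x_0)$.
\end{itemize}
The first alternative holds if their type $\theta$ is passive or $\theta\notin C_t(x_0)$. Otherwise $z$ beats some $x\in\Sigma_{t+1}(r)$ with $\theta\in C_t(x_0)\subseteq C_t(x)$. This column is not $t$-inert, and Lemma~\ref{lem:persist} gives the second alternative.

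Combining $(\ddagger)$ with Lemmas~\ref{lem:answer}(b) and~\ref{lem:rows} yields:
\begin{itemize}
\item[$(\S)$] Let $k\ge t$ and $m\ge k+t$. If $z_0\in\Sigma_{m+1}(r)$, $z_0\sqsubseteq z$ and $z\not\equiv_t z_0$, then $z$ $(m,k)$-covers $z_0$.
\end{itemize}

\emph{Condition (i) for rows.} Choose $t_1\ge t+2$ such that every class of rows meeting $\Sigma_{t_1}(r)$ meets all later levels. Let $z\in\Sigma_{t_1}(r)$ and $k\ge t_1$. Take $z_0\in\Sigma_{k+t+1}(r)$ in the class of $z$. Either $z\equiv_t z_0$, or $(\S)$ and Lemma~\ref{lem:step}(a) give $z\le_k z'\in\Sigma_{k+1}(r)$. In the latter case $z\equiv_t z'$ by Lemma~\ref{lem:rows}. So every row of $\Sigma_{t_1}(r)$ is $\equiv_t$ to a row of each later level. It follows that $\le_k$ and $\le_{t_1}$ agree on the columns of $\Sigma_{t_1}(r)$.

\emph{Condition (i) for columns.} For columns of $\Sigma_{t_1}(r)$, put $x_0\sqsubseteq x$ if every row of $\Sigma_{t_1}(r)$ beaten by $x_0$ is $\sqsubseteq$ one beaten by $x$. This preorder has finitely many classes. Choose $t_2>t_1$ such that every class meeting $\Sigma_{t_2}(r)$ meets all later levels.

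Let $x\in\Sigma_{t_2}(r)$, $k\ge t_2$ and $m=k+t+1$. Take $x_0\in\Sigma_{m+1}(r)$ in the class of $x$. If $x\le_m x_0$, then $x\equiv_{t_1}x_0$, because $x$ is $t_1$-maximal.

Otherwise $x$ beats a row of $\Sigma_m(r)$ that beats $x_0$. Also, if $x_0$ beats $z_0\in\Sigma_m(r)$, then $x$ beats some $z\sqsupseteq z_0$, which can be taken in $\Sigma_m(r)$. Either $z\equiv_t z_0$, and $x$ beats $z_0$, or $z_0\to^m_k z$ by $(\S)$ and Lemma~\ref{lem:step}(b). So $x$ $(m,k)$-covers $x_0$. Lemma~\ref{lem:step}(a) gives $x\le_k x'\in\Sigma_{k+1}(r)$, and then $x\equiv_{t_1}x'$. Thus (i) holds at level $t_2$.

\emph{Condition (ii).} The relation $\sqsubseteq$ is a simulation on $\Sigma_{t_2}(r)$. For columns, this follows from its definition and from (i) for rows. For rows, it follows from $(\ddagger)$ with $k=t_2$. Indeed, the column $y$ there beats a greatest row of each type in $C_t(x_0)$, so $x_0\sqsubseteq y$.

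Hence $r$ is settled, contradicting $r\in Z_0$. So the root is settled, say at level $k$. Every member of $\Sigma_k$ is then $\equiv_k$ to a member of $\Sigma_{k+1}$, and is therefore $k$-maximal. Thus $\Sigma_{k+1}=\Sigma_k=\Sigma_\infty$.

Nonemptiness follows from Proposition~\ref{prop:dom}, and regularity from Lemma~\ref{lem:reg}. To compute the least $k$, decide the MSO sentences $\Sigma_{k+1}=\Sigma_k$ for $k=0,1,\dots$ until one is true.
\end{proof}

\section{Synthesis of Deceptive Strategies against a Rational Opponent}\label{sec:synthesis}

We adapt the two winning conditions of \cite{KF}. Type $\theta$ wins \emph{surely against a rational P2} if one of her strategies beats every P2 strategy in $\Sigma_\infty$. She wins \emph{almost surely against a rational P2} if one of her strategies reaches $F_\theta$ with probability one when he chooses uniformly from $M(h)$ at each of his nodes $h$. The set $M(h)$ is nonempty at every P2 node that can then occur.

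\begin{theorem}\label{thm:synthesis}
For every game covered by Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item One can compute a deterministic finite automaton that reads a history $h$ and outputs $I(h)$ and $M(h)$.
\item A type wins surely against a rational P2 if and only if she wins the game in which P2 knows her type.
\item It is decidable whether a type wins almost surely against a rational P2. If she does, a finite-memory strategy that does so can be computed.
\item Every agent has a computable finite-memory strategy in $\Sigma_\infty$. It is decidable whether all plays between strategies of $\Sigma_\infty$ satisfy a given LTL formula.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:reg}, we can compute an MSO definition of $\Sigma_\infty=\Sigma_k$. Rabin's theorems then give parts 1 and 4.

For part 3, take the product of the game with the automaton of part 1, and restrict P1 to $X_\theta$. With P2 choosing uniformly from $M$, this is a finite Markov decision process. Almost-sure reachability in it is decidable, and pure memoryless strategies suffice \cite{BK}.

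For part 2, let $z$ beat all P2 strategies in $\Sigma_k$. By Proposition~\ref{prop:dom}, we may assume $z\in\Sigma_k$. Any P2 strategy $x$ is $\le_k$ some $x'\in\Sigma_k$. Since $x'$ loses to $z$, so does $x$. Hence $z$ wins against every P2 strategy. The converse is immediate.
\end{proof}

\begin{example}[Part C]
By Part B, both waiting and closing belong to $M(h)$ at the start of every round. Type $\gamma$ can therefore win almost surely: she never attacks, and plays $p$ when P2 closes. She would lose if he knew her type. So almost-sure deception can succeed even when P2 knows that $p$ exists and every move he makes is consistent with all levels of rationality.
\end{example}

\section{Games with Private Actions on Both Sides}\label{sec:two}

Now give P2 finitely many types as well, each with its own action set. Every pair of types is possible. Definition~\ref{def:levels} applies with the types of both players as agents. The construction below uses outside options, in the manner of classical forward induction \cite{KM}.

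\begin{theorem}\label{thm:two}
There is a finite, deterministic, turn-based, zero-sum reachability game with four possible action sets for each player in which $\Sigma_{k+1}\ne\Sigma_k$ for all $k$.
\end{theorem}

\begin{proof}
Each player has two \emph{ordinary} types, one red and one blue. There are four \emph{special} types $i\in\mathbb Z_4$, all red. The even ones belong to P1 and the odd ones to P2.

First P1, and then P2, may \emph{withdraw} if special. This ends the game. A withdrawing type $i$ loses against type $i-1$ and wins against all other types. If nobody withdraws, the players alternate in turns $1,2,\dots$. In a turn, a player passes or names a color. Naming ends the game, and the player who names wins exactly if it is the opponent's color. Special types can name only blue. P2 wins if both pass forever.

Each ending is implemented by two forced moves. In them, each player uses an action owned only by her or his type, and the token goes to the target or to a sink accordingly.

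We show by induction that $\Sigma_k$ contains all strategies except those in which a special type names a color in a turn $n\le k$. Assume this for $k$.

Two distinct strategies of one type that do not withdraw are incomparable. Let them first differ in turn $n$. If they name different colors, ordinary opponents who always pass separate them in both directions. Otherwise one names a color $c$ and the other passes. An ordinary opponent of color $c$ who names correctly in turn $n+1$ loses only to the first. One of the other color who names wrongly in turn $n+1$ loses only to the second.

Withdrawal by type $i$ beats exactly the opponents whose type is not $i-1$. Every other strategy of type $i$ loses to some ordinary opponent. So withdrawal survives, and another strategy of type $i$ survives exactly if it beats a strategy of type $i-1$ in $\Sigma_k$.

A strategy that always passes does so, since type $i-1$ may name blue in a late turn. A strategy that names blue in turn $n$ does so exactly if type $i-1$ can name in an earlier turn, that is, if $n-1>k$. This proves the claim for $k+1$.
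\end{proof}

\section{Conclusion}\label{sec:conclusion}

In finite, deterministic, turn-based, zero-sum games where only the reachability player has a private type, iterated admissibility ends after finitely many rounds. A finite inference graph can then be computed from the game, and deceptive strategies can be synthesized against it. With private actions on both sides, the hierarchy of reasoning can be infinite.

The proof is by contradiction. It gives an algorithm, but no explicit bound on the number of rounds or on the size of the inference graph. The complexity of computing $\Sigma_\infty$ remains open. So do the stochastic case and the decidability of rational inference when both players have private actions.

\end{document}
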